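\documentclass{article}

\usepackage[margin=1.2in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\Wh}{\widehat{\mathbf{W}}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cTh}{\widehat{\mathcal{T}}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\hh}{\hat{h}}
\newcommand{\ah}{\hat{a}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\abs}[1]{\lvert #1 \rvert}
\newcommand{\tp}{^{\mathsf{T}}}
\newcommand{\bigO}{\mathcal{O}}
\DeclareMathOperator{\ReLU}{ReLU}

\title{A Short Proof of the Compressibility of Graph Transformers}
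\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Graph Transformer trained for a transductive task only runs on one graph, so a compressed model only has to imitate it there. Shirzad et al.\ proved that on a graph with $n$ nodes, queries and keys of dimension $\bigO(\log n/\eps^2)$ suffice to reproduce every output and attention score with error $\bigO(\eps)$. Their proof rests on concentration bounds for random projections. In this work, we give a self-contained proof of about one page that uses no probability. We take the projection that minimizes a polynomial measure of error, and the second derivative test shows that its error is small. We also derive their two other theorems, on almost low-rank and on clustered embeddings, in a few lines each. All proofs hold for arbitrary attention patterns.
\end{abstract}

\section{Introduction}

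In transductive node classification, the whole graph and all of its features are known at training time. Graph Transformers are a natural model for such tasks, but they are expensive. With $n$ nodes, $m$ attention edges and hidden dimension $D$, a layer takes $\bigO(nD^2+mD)$ operations, and $m$ can be as large as $n^2$. It is thus useful to know how much of the hidden dimension is really needed.

\citet{compress} answer this question for single-head networks of bounded depth and bounded norms. Their main result, Theorem~3.3, needs no structure in the embeddings. It reduces queries and keys to dimension $\bigO(\log n/\eps^2)$, with additive error $\bigO(\eps)$ in the outputs and relative error $\bigO(\eps)$ in the attention scores. A version also appears in \citet{sparser}. We know of no other proof, and theirs imports its hardest step, the distributional Johnson--Lindenstrauss (JL) lemma. Written out with a standard proof of that lemma, the argument finds the law of the squared length of a randomly projected vector, computes its exponential moments, bounds both tails, converts lengths to dot products, and takes a union bound. It then follows the errors through the layers.

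In this work, we replace that entire probabilistic chain with one calculation. Since the vectors to be compressed are known in advance, we can simply take the \emph{best} matrix for them: the one minimizing the sum of the $p$th powers of the dot product errors, for $p$ of order $\log n$. At a minimum, the derivative under rescaling is zero and the Laplacian is nonnegative. These two facts and H\"older's inequality give the bound. We keep the layer-by-layer construction and softmax estimate of \citet{compress}, and shorten their error analysis to a few lines.

The same two lemmas also prove the other theorems of that paper, Theorems~4.2 and~4.4. For the latter, which concerns clustered embeddings, we identify the clusters inside the value map. This removes the need for the six lemmas and two corollaries of the original proof.

\section{Notation \& Assumptions}
\label{sec:notation}

\paragraph{Graphs} There are $n\ge2$ nodes, whose features $x_i\in\R^{d_{in}}$ are the columns of $\X$. Node $i$ attends to an arbitrary nonempty set $\cN(i)$. Compression does not change these sets.

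\paragraph{Transformer Formulation} We use the model of \citet{compress}. The reference network $\cT$ has $L$ layers. We consider one layer at a time and omit its index. It maps inputs $h_i$ to outputs $h_i^+$ by
\begin{align*}
 s_{ij} &= \W_Qh_i\cdot\W_Kh_j, &
 a_{ij} &= \frac{\exp(s_{ij})}{\sum_{k\in\cN(i)}\exp(s_{ik})},\\
 z_i &= \sum_{j\in\cN(i)}a_{ij}\W_Vh_j, &
 h_i^+ &= f(z_i):=\W_2\,\sigma(\W_1z_i).
\end{align*}
The activation $\sigma$ is elementwise and $1$-Lipschitz. In the first layer, $h_i=x_i$ and $\W_Q,\W_K,\W_V$ are $D\times d_{in}$. All other weights are $D\times D$. The last layer's output at node $i$ is $\cT(\X)_i$.

\paragraph{Other Notation} Hats mark quantities of the compressed network $\cTh$. The norm $\norm{\cdot}$ is Euclidean, and $\norm{\cdot}_F$ is Frobenius. We write $u\approx v$ for $\norm{u-v}=\bigO(\eps)$. Hidden constants in error bounds depend only on $\alpha,\beta,L$ below, and on $\gamma_1,\gamma_2$ in Theorem~\ref{thm:cluster}. In particular, they are independent of $n$, the dimensions, the node and the attention pattern.

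\paragraph{Assumptions} These are also those of \citet{compress}. Every layer input of $\cT$ satisfies $\norm{h_i}\le\sqrt\alpha$, every weight matrix of $\cT$ has operator norm at most $\beta$, and $\alpha,\beta,L$ are constants. Thus $f$ is $\beta^2$-Lipschitz. Throughout, $0<\eps\le1$.

\section{Reducing the Attention Dimension Using a Minimizer}
\label{sec:attention}

Attention sees queries and keys only through their dot products, so we need a map to low dimension that nearly preserves them. The existence of such a map is the dot product form of the lemma of \citet{jl}. We obtain it as follows.

\begin{lemma}[Minimizers preserve dot products]
\label{lem:min}
Let $u_1,\dots,u_N\in\R^D$ have norm at most $\rho$, where $N\ge2$ and $\rho>0$. Let $p=4\lceil\log_2N\rceil$ and $d\ge8p/\eps^2$. For $\M\in\R^{d\times D}$, define
\[
 r_{ij}(\M)=\M u_i\cdot\M u_j-u_i\cdot u_j,
 \qquad
 F(\M)=\sum_{i,j=1}^N r_{ij}(\M)^p .
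\]
Then $F$ attains its minimum, and every local minimizer has $\abs{r_{ij}}\le\eps\rho^2$ for all $i,j$.
\end{lemma}

The proof is in Appendix~\ref{pf:min}. At a critical point, the Laplacian of $F$ has a negative term proportional to $d$, and a positive term whose bound does not involve $d$. If some error exceeded $\eps\rho^2$, the negative term would be the larger, which cannot happen at a minimum.

The second lemma, proved in Appendix~\ref{pf:step}, is the only estimate on attention that we need.

\begin{lemma}[One attention step]
\label{lem:step}
Fix a layer of $\cT$. Suppose that $g_i\approx h_i$ for every node, and that $\hat s_{ij}\approx\W_Qg_i\cdot\W_Kg_j$ for every attention edge. Let $\ah_{ij}$ be the attention scores computed from the logits $\hat s_{ij}$. Then
\[
 a_{ij}/\ah_{ij}\approx1
 \qquad\text{and}\qquad
 \tilde z_i:=\sum_{j\in\cN(i)}\ah_{ij}\W_Vg_j\approx z_i .
\]
\end{lemma}

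Using each lemma once per layer gives the main theorem; see Appendix~\ref{pf:main}.

\begin{theorem}[{\citealp[Theorem~3.3]{compress}}]
\label{thm:main}
For every integer $d\ge96\log_2(n)/\eps^2$, there is a Transformer $\cTh$ whose query and key matrices have $d$ rows, and whose other weights are those of $\cT$, such that
\begin{equation}
\label{eq:goal}
 \norm{\cT(\X)_i-\cTh(\X)_i}=\bigO(\eps)
 \qquad\text{and}\qquad
 a_{ij}/\ah_{ij}=1+\bigO(\eps)
\end{equation}
for every node $i$, every $j\in\cN(i)$ and every layer.
\end{theorem}

Something like Lemma~\ref{lem:min} is unavoidable. Take one layer with identity weights and full attention, on unit features $u_1,\dots,u_N$ and $u_0=0$. Then $\log(a_{ij}/a_{i0})=u_i\cdot u_j$, so \eqref{eq:goal} forces $\Wh_Qu_i\cdot\Wh_Ku_j\approx u_i\cdot u_j$. The theorem thus contains the dot product JL lemma with two linear maps in place of one.

\section{Revisiting Low-rank Assumptions}
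\label{sec:lowrank}

When the embeddings have more structure, the vectors passed between layers can be narrow too. To compare outputs, the narrow network must then end in a linear readout $\R^d\to\R^D$, which we count as part of $\cTh$. It may also start with a linear encoder $\R^{d_{in}}\to\R^d$. Both conventions come from the proofs of \citet{compress}.

\subsection{Embeddings Near a Subspace}

Call a family of vectors \emph{almost rank $d$} if they all lie within distance $\eps$ of one subspace of dimension at most $d$. Equivalently, their matrix is columnwise $\eps$-close to a matrix of rank at most $d$.

\begin{theorem}[{\citealp[Theorem~4.2]{compress}}]
\label{thm:lowrank}
Suppose that the features $x_i$ are almost rank $d$, and so are the activations $\sigma(\W_1z_i)$ of each layer. Then \eqref{eq:goal} holds for a Transformer with $\Wh_Q,\Wh_K,\Wh_V\in\R^{d\times d}$, $\Wh_1\in\R^{D\times d}$ and $\Wh_2\in\R^{d\times D}$ in each layer.\footnote{The original statement interchanges the last two shapes. We give those of the original construction.}
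\end{theorem}

The proof, in Appendix~\ref{pf:lowrank}, uses one orthogonal projection per layer.

\subsection{Embeddings Near Separated Centers}

If the attention outputs form at most $d$ separated clusters, the activations can be narrow as well.

\begin{theorem}[{\citealp[Theorem~4.4]{compress}}]
\label{thm:cluster}
Let $\sigma=\ReLU$, let $0<\gamma_1<\gamma_2$ be constants, and let $\eps$ be sufficiently small. Suppose that each layer has at most $d$ centers $c_b\in\R^D$ with
\[
 \gamma_1<\norm{c_b}<\gamma_2,
 \qquad
 c_b\cdot c_{b'}<\gamma_1^2/2\quad(b\ne b'),
\]
and that each of its vectors $z_i$ satisfies $\norm{z_i-c_b}\le\eps\norm{c_b}$ for some $b$. Suppose also that
\begin{enumerate}
 \item $d\ge96\log_2(n)/\eps^2$, or
 \item the features $x_i$ are almost rank $d$.
\end{enumerate}
Then \eqref{eq:goal} holds for a Transformer of width $d$.
\end{theorem}

As in the original construction, the narrow network has a bias before its $\ReLU$. Ours is $-3$ in every coordinate, so it is also a bias-free network with the $1$-Lipschitz activation $t\mapsto\ReLU(t-3)$.

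Encoding each cluster by a nearly one-hot vector is the idea of \citet{compress}. They look for the clusters among the compressed attention outputs, and so must show that all dot products between these outputs are preserved. However, taking the dot product with a center is linear, and therefore commutes with the attention average. We can put the original centers directly into the value matrix. The details are in Appendix~\ref{pf:cluster}.

\section{Conclusion, Limitations \& Future Work}

We have proved the three theorems of \citet{compress}, under their assumptions, from the second derivative test and one estimate on attention. We neither use nor reprove their two propositions, on exact rank and on row sampling.

The gain is in the proofs: the asymptotic bounds are unchanged, including the exponential dependence on depth. Our matrix depends on the data, so we do not recover the distributional JL lemma, which these theorems do not need. Since every local minimizer in Lemma~\ref{lem:min} works, local optimization of $F$ may be a useful way to compress a trained layer. We have not studied its running time or tested it experimentally.

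\begin{thebibliography}{99}

\bibitem[Burer and Monteiro(2003)]{bm}
Burer, S. and Monteiro, R.~D.~C. (2003).
A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization.
\emph{Mathematical Programming}, 95(2):329--357.

\bibitem[Chatterjee(2007)]{chatterjee}
Chatterjee, S. (2007).
Stein's method for concentration inequalities.
\emph{Probability Theory and Related Fields}, 138:305--321.

\bibitem[Dasgupta and Gupta(2003)]{dg}
Dasgupta, S. and Gupta, A. (2003).
An elementary proof of a theorem of Johnson and Lindenstrauss.
\emph{Random Structures \& Algorithms}, 22(1):60--65.

\bibitem[Engebretsen et~al.(2002)]{eio}
Engebretsen, L., Indyk, P., and O'Donnell, R. (2002).
Derandomized dimensionality reduction with applications. In \emph{SODA}.

\bibitem[Friedland(2026)]{friedland}
Friedland, O. (2026).
Variational sparsification, functional Helly theorems, and distance to the cube. arXiv:2610.36917.

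\bibitem[Indyk and Motwani(1998)]{im}
Indyk, P. and Motwani, R. (1998).
Approximate nearest neighbors: Towards removing the curse of dimensionality. In \emph{STOC}.

\bibitem[Johnson and Lindenstrauss(1984)]{jl}
Johnson, W.~B. and Lindenstrauss, J. (1984).
Extensions of Lipschitz mappings into a Hilbert space.
\emph{Contemporary Mathematics}, 26:189--206.

\bibitem[Likhosherstov et~al.(2021)]{lcw}
Likhosherstov, V., Choromanski, K., and Weller, A. (2021).
On the expressive power of self-attention matrices. arXiv:2106.03764.

\bibitem[Montanari(2016)]{montanari}
Montanari, A. (2016).
A Grothendieck-type inequality for local maxima. arXiv:1603.04064.

\bibitem[Shirzad et~al.(2024a)]{compress}
Shirzad, H., Lin, H., Velingker, A., Venkatachalam, B., Woodruff, D.~P., and Sutherland, D.~J. (2024a).
A theory for compressibility of graph transformers for transductive learning. arXiv:2411.13028.

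\bibitem[Shirzad et~al.(2024b)]{sparser}
Shirzad, H., Lin, H., Venkatachalam, B., Velingker, A., Woodruff, D.~P., and Sutherland, D.~J. (2024b).
Even sparser graph transformers. In \emph{NeurIPS}. arXiv:2411.16278.

\bibitem[Tsikouras et~al.(2024)]{tct}
Tsikouras, N., Caramanis, C., and Tzamos, C. (2024).
Optimization can learn Johnson Lindenstrauss embeddings. In \emph{NeurIPS}. arXiv:2412.07242.

\bibitem[Wang et~al.(2020)]{linformer}
Wang, S., Li, B.~Z., Khabsa, M., Fang, H., and Ma, H. (2020).
Linformer: Self-attention with linear complexity. arXiv:2006.04768.

\end{thebibliography}

\newpage
\appendix

\section{Notation Table}

\begin{table}[h]
\centering
\caption{Notation for layer $\ell$, with the symbols of \citet{compress} where they differ.}
\begin{tabular}{l|l}
\toprule
Notation & Meaning\\
\midrule
$D$, $d$ & Reference and compressed dimensions\\
$h_i$, $h_i^+$ & Layer input and output (their $h_i^{(\ell)}$, $h_i^{(\ell+1)}$)\\
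$z_i$, $\sigma(\W_1z_i)$ & Attention output and activation (their $h_i^{(\ell+1/2)}$, $h_i^{(\ell+3/4)}$)\\
$s_{ij}$, $a_{ij}$ & Logit and attention score\\
$g_i$, $\tilde z_i$ & Approximations of $h_i$, $z_i$ in the reference coordinates\\
$\bU$, $\bU^+$ & Readouts for the input and output of a narrow layer\\
$u\approx v$ & $\norm{u-v}=\bigO(\eps)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}

\paragraph{Compressing Attention}
The theorems proved here are due to \citet{compress,sparser}. From them we also take the choice of each projection after the earlier layers have been compressed, the multiplicative softmax bound, the weights \eqref{eq:qk}, and the one-hot encoding with its threshold. Random projections were applied to attention earlier by \citet{linformer} and \citet{lcw}.

\paragraph{Proofs of the JL Lemma}
The standard short proofs use tail bounds for a random matrix \citep{im,dg}, and such arguments can be derandomized \citep{eio}. Closest in aim to Lemma~\ref{lem:min} is the work of \citet{tct}, who find JL matrices by optimizing over Gaussian distributions. They use the probabilistic lemma to justify their starting point. They also show that the \emph{maximum} distortion has bad local minima as a function of the matrix. This is consistent with our lemma, which requires $p\le\eps^2d/8$.

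\paragraph{Second-order Arguments}
Using second-order conditions to judge a low-rank factorization is familiar from work on the method of \citet{bm}. In particular, \citet{montanari} sums these conditions over many directions to get a guarantee that improves with the rank, and we borrow that idea. \citet{friedland} uses second-order optimality for sparsification. Our two derivative tests combine into the Ornstein--Uhlenbeck operator $\Delta-d\,\M\cdot\nabla$, so our calculation is a pointwise analogue of the moment bounds of Stein's method \citep[cf.][]{chatterjee}. We are not aware of an earlier proof of the JL lemma by this route. No result from these works is used below.

\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:min}}
\label{pf:min}

\begin{proof}
By scaling, assume $\rho=1$. The function $F$ depends continuously on the tuple $(\M u_1,\dots,\M u_N)$, which ranges over a finite-dimensional vector space. Since $p$ is even, the terms with $i=j$ force $F\to\infty$ as this tuple tends to infinity. So the minimum is attained.

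Fix a local minimizer $\M$ and put $\delta=F(\M)^{1/p}$, so that $\abs{r_{ij}}\le\delta$ for all $i,j$. We show that $\delta\le\eps$.

The derivative of $t\mapsto F(t\M)$ at $t=1$ is $2p\sum_{i,j}r_{ij}^{p-1}(r_{ij}+u_i\cdot u_j)$. It vanishes, so
\begin{equation}
\label{eq:first}
 \sum_{i,j}r_{ij}^{p-1}\,(u_i\cdot u_j)=-\delta^p .
\end{equation}
Next, the Laplacian and gradient of $r_{ij}$ with respect to the entries of $\M$ are
\[
 \Delta r_{ij}=2d\,(u_i\cdot u_j),
 \qquad
 \nabla r_{ij}=(\M u_i)u_j\tp+(\M u_j)u_i\tp .
\]
Since $\norm{\M u_i}^2=\norm{u_i}^2+r_{ii}\le1+\delta$, we have $\norm{\nabla r_{ij}}_F^2\le4(1+\delta)$. H\"older's inequality for $N^2$ terms gives $\sum_{i,j}r_{ij}^{p-2}\le N^{4/p}\delta^{p-2}\le2\delta^{p-2}$. The Laplacian is nonnegative at a local minimum, so by \eqref{eq:first},
\begin{align*}
 0\le\frac{\Delta F}{p}
 &=\sum_{i,j}r_{ij}^{p-1}\Delta r_{ij}+(p-1)\sum_{i,j}r_{ij}^{p-2}\norm{\nabla r_{ij}}_F^2\\
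 &\le-2d\,\delta^p+8p(1+\delta)\,\delta^{p-2}.
\end{align*}
As $8p\le d\eps^2$, this gives $2\delta^2\le\eps^2+\eps^2\delta$. If $\delta>\eps$, both terms on the right would be less than $\delta^2$, because $\eps\le1$. Hence $\delta\le\eps$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:step}}
\label{pf:step}

\begin{proof}
Let $\eta=\bigO(\eps)$ bound the errors in both hypotheses. Changing one factor of the dot product at a time gives
\[
 \abs{\hat s_{ij}-s_{ij}}\le\tau:=\eta+\beta^2\eta(2\sqrt\alpha+\eta)=\bigO(\eps).
\]
The numerator and denominator of the softmax each change by a factor in $[e^{-\tau},e^\tau]$, so $\abs{a_{ij}/\ah_{ij}-1}\le e^{2\tau}-1=\bigO(\eps)$. Therefore
\[
 \tilde z_i-z_i=\sum_{j\in\cN(i)}\ah_{ij}\,\W_V\Bigl(g_j-\frac{a_{ij}}{\ah_{ij}}h_j\Bigr)
\]
is a convex combination of vectors of norm at most $\beta\bigl(\eta+(e^{2\tau}-1)\sqrt\alpha\bigr)=\bigO(\eps)$.
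\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{pf:main}

\begin{proof}
We build the layers in order, maintaining $\hh_i\approx h_i$. Initially both equal $x_i$.

Given the earlier layers, the $2n$ vectors $\W_Q\hh_i$ and $\W_K\hh_i$ are fixed and have norm $\bigO(1)$. Lemma~\ref{lem:min} applies to them, since $32\lceil\log_2(2n)\rceil\le96\log_2n$. Take a minimizer $\M$, set $\Wh_Q=\M\W_Q$ and $\Wh_K=\M\W_K$, and keep the other weights. Then $\hat s_{ij}\approx\W_Q\hh_i\cdot\W_K\hh_j$. Lemma~\ref{lem:step} with $g_i=\hh_i$ gives $a_{ij}/\ah_{ij}\approx1$ and, as $f$ is $\beta^2$-Lipschitz,
\[
 \hh_i^+=f(\tilde z_i)\approx f(z_i)=h_i^+ .
\]
After $L=\bigO(1)$ steps we have \eqref{eq:goal}.
\end{proof}

While the input error $\theta$ of a layer is at most $1$, the explicit bounds in Appendix~\ref{pf:step} make its output error at most $K(\theta+\eps)$, where $K\ge1$ depends only on $\alpha,\beta$. For small $\eps$ the final error is thus at most $(2K)^L\eps$, the same exponential dependence on depth as in the original proof.

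\subsection{Proof of Theorem~\ref{thm:lowrank}}
\label{pf:lowrank}

In both remaining proofs, we maintain a matrix $\bU$ such that $g_i:=\bU\hh_i\approx h_i$, and the last such matrix is the readout. We need no bound on its norm. When $\hh_i\in\R^d$, the $d\times d$ weights
\begin{equation}
\label{eq:qk}
 \Wh_Q=\bI_d,\qquad\Wh_K=\bU\tp\W_Q\tp\W_K\bU
\end{equation}
give exactly $\hat s_{ij}=\W_Qg_i\cdot\W_Kg_j$. Lemma~\ref{lem:step} then yields $a_{ij}/\ah_{ij}\approx1$ and $\tilde z_i\approx z_i$.

\begin{proof}[Proof of the theorem]
If vectors $y_i$ are almost rank $d$, form a matrix $\bB$ from an orthonormal basis of the nearby subspace, padded with zeros to $d$ columns. Then $\bB\bB\tp$ is an orthogonal projection and $\bB\bB\tp y_i\approx y_i$. Applying this to the features starts the induction, with $\hh_i=\bB\tp x_i$ and $\bU=\bB$.

In each layer, take $\bB$ for the activations $\sigma(\W_1z_i)$, use \eqref{eq:qk}, and set
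\[
 \Wh_V=\bI_d,\qquad\Wh_1=\W_1\W_V\bU,\qquad\Wh_2=\bB\tp,\qquad\bU^+=\W_2\bB .
\]
Since projections are $1$-Lipschitz,
\[
 \bU^+\hh_i^+=\W_2\bB\bB\tp\sigma(\W_1\tilde z_i)
 \approx\W_2\bB\bB\tp\sigma(\W_1z_i)
 \approx\W_2\,\sigma(\W_1z_i)=h_i^+ .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cluster}}
\label{pf:cluster}

\begin{proof}
Under condition~1, start with $\hh_i=x_i$ and $\bU=\bI_{d_{in}}$, and choose the first query and key matrices as in Appendix~\ref{pf:main}. Under condition~2, start with the encoder of Appendix~\ref{pf:lowrank}. Choose all remaining query and key matrices by \eqref{eq:qk}. In any layer with $\bU\hh_i\approx h_i$, we then have $a_{ij}/\ah_{ij}\approx1$ and $\tilde z_i\approx z_i$. It remains to arrange that $\bU^+\hh_i^+\approx h_i^+$.

Let $\bC\in\R^{d\times D}$ have rows $4c_b\tp/\norm{c_b}^2$, and let $\bU^+\in\R^{D\times d}$ have columns $f(c_b)$. Pad both with zeros if there are fewer than $d$ centers. Set $\Wh_V=\bC\W_V\bU$ and $\Wh_1=\Wh_2=\bI_d$, with bias $-3$, so that
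\[
 \hh_i^+=\ReLU(\bC\tilde z_i-3\cdot\mathbf{1}).
\]
Suppose node $i$ has center $c_b$, so that $\tilde z_i\approx z_i\approx c_b$. The vector $\bC c_b-3\cdot\mathbf{1}$ equals $1$ in coordinate $b$, and by separation it is below $-1$ in all others. Each row of $\bC$ has norm at most $4/\gamma_1$, so replacing $c_b$ by $\tilde z_i$ moves each coordinate by $\bigO(\eps)$. For sufficiently small $\eps$, the vector $\hh_i^+$ therefore has a value $\lambda_i\approx1$ in coordinate $b$ and is exactly zero elsewhere. Since $\norm{f(c_b)}\le\beta^2\gamma_2$,
\[
 \bU^+\hh_i^+=\lambda_if(c_b)\approx f(c_b)\approx f(z_i)=h_i^+ .\qedhere
\]
\end{proof}

\end{document}
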